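# On the exact worst-case convergence factor of the fast deterministic block Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract** For real consistent linear systems of rank at least three, we determine the worst-case convergence factor of the fast deterministic block Kaczmarz (FDBK) method for every prescribed set of singular values. The factor is an explicit function of the two smallest nonzero singular values and the Frobenius norm. It is always strictly smaller than the iterate-independent factor given by the theorem of Chen and Huang, and the guaranteed relative decrease of the squared error per step is up to 8/5 times as large. For each such set of singular values, overdetermined systems are constructed on which every step contracts the error by a factor arbitrarily close to the new one. Hence no estimate in terms of the singular values can have a smaller factor.

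**Keywords** Consistent linear systems · Greedy blocks · Kaczmarz method · Worst-case analysis · Convergence factor

**Mathematics Subject Classification (2010)** 15A06 · 65F10 · 65F20

## 1 Introduction

We study how fast greedy block Kaczmarz iterations approach the least-norm solution $x_\star=A^\dagger b$ of a consistent system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has no zero row and has rank $r\ge3$. Let $\lambda_1\le\lambda_2\le\dots\le\lambda_r$ be the nonzero eigenvalues of $M=A^TA/\|A\|_F^2$.

Strohmer and Vershynin [8] proved that the randomized Kaczmarz method reduces the expected squared error by the factor $1-\lambda_1$ per step. Bai and Wu [2] introduced a greedy criterion that selects a set $\tau_k$ of rows with large residuals. The greedy block Kaczmarz (GBK) method of Niu and Zheng [6] projects onto the solution set of all the selected equations. The FDBK method of Chen and Huang [3] avoids this pseudoinverse computation by using one linear combination of them. For $x_0\in\mathscr R(A^T)$, Theorem 3.1 of [3] gives

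$$\|x_{k+1}-x_\star\|^2\le(1-\omega_k\lambda_1)\|x_k-x_\star\|^2,\qquad \omega_k=\gamma_k\frac{\|A_{\tau_k}\|_F^2}{\|A_{\tau_k}\|_2^2}\ge1, \tag{1.2}$$

where $\gamma_k\ge1$ depends on the current residual. Since $\omega_k$ is known only during the computation, the guarantee obtained in advance is

$$\|x_k-x_\star\|^2\le(1-\lambda_1)^k\|x_0-x_\star\|^2. \tag{1.3}$$

Wu, Zuo and Wang [10] added momentum to the FDBK method, but their iterate-independent factor is not below $1-\lambda_1$.

More is known for single-row methods. The row just used has zero residual, an observation exploited in [2]. It leads to the factor

$$1-\frac{\lambda_1}{1-p_{\min}},\qquad p_{\min}=\min_i\frac{\|A^{(i)}\|^2}{\|A\|_F^2},$$

which Du and Gao [4] obtained for the maximum distance Kaczmarz (MDK) method, and Su et al. [9] for a greedy randomized method. This gain disappears as $p_{\min}\to0$. Moreover, an FDBK step need not annihilate any entry of the residual. Other estimates [5, 7] use an $\ell_\infty$ analogue of the smallest singular value, which the singular values do not determine. A multi-step analysis based on mutually orthogonal rows also appears in [7], and tight bounds for the cyclic method were recently given in [11].

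In this paper, we find the best convergence factor that the singular values can guarantee for the FDBK method. Put

$$\rho=\frac{3\lambda_2-\lambda_1+\sqrt{(3\lambda_2-\lambda_1)^2+8(2-\lambda_1-3\lambda_2)}}{4}. \tag{1.4}$$

We prove that $\rho^2<1-\lambda_1$, and that all but one of the $k$ factors in (1.3) can be replaced by $\rho^2$. We also prove that $\rho$ cannot be lowered for any choice of $\lambda_1,\dots,\lambda_r$. To our knowledge, the exact factor was previously unknown even for the MDK method, which we treat as well. The result is a counterpart of the Kantorovich bound for steepest descent, and our extremal iterates zigzag in a plane as in that classical setting [1].

As $\lambda_1\to0$, we have $1-\rho^2\sim4\lambda_1/(4-3\lambda_2)$. The gain over (1.3) therefore approaches $8/5$ for some spectra, but it is small when the rank is large, since $\lambda_2\le1/(r-1)$. The lower bound shows that no larger gain is possible. In particular, the factor $\omega_k$ in (1.2) yields no further worst-case acceleration, even for matrices with condition number one.

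The rest of this section fixes notation. Section 2 recalls the method and derives basic properties. Section 3 proves the error estimate, Section 4 constructs the extremal systems, and Section 5 concludes.

We write $A^{(i)}$ for the $i$th row of $A$, $A_\tau$ for a row submatrix, $\mathscr R(\cdot)$ for the range and $\|\cdot\|$ for the Euclidean norm. Let $a_i=(A^{(i)})^T/\|A^{(i)}\|$ and $p_i=\|A^{(i)}\|^2/\|A\|_F^2$. For a function $F$ of a unit row $a$ and an index set $S$, put $E[F;S]=\sum_{i\in S}p_iF(a_i)$, omitting $S$ when it contains all rows. Thus $M=E[aa^T]$. We abbreviate

$$\lambda=\lambda_1,\qquad\Lambda=\lambda_1+\lambda_2,\qquad\Delta=\lambda_2-\lambda_1,\qquad N(c)=\tfrac12(\Lambda c-\Delta)=\lambda-\tfrac{1-c}2\Lambda .$$

Since $r\ge3$, we have $\lambda\le\frac13$, $\lambda_2\le\frac{1-\lambda}2$ and $\Lambda\le\frac{1+\lambda}2\le\frac23$.

## 2 The FDBK method and its basic properties

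**Algorithm 1** The FDBK method [3].

Given $x_0\in\mathscr R(A^T)$, repeat the following steps for $k=0,1,\dots$ while $r_k=b-Ax_k\ne0$.

**Step 1:** Let $\tau_k$ consist of all $i$ with
$$\frac{|r_k^{(i)}|^2}{\|A^{(i)}\|^2}\ge\frac12\left(\max_j\frac{|r_k^{(j)}|^2}{\|A^{(j)}\|^2}+\frac{\|r_k\|^2}{\|A\|_F^2}\right).$$

**Step 2:** Let $\eta_k$ agree with $r_k$ on $\tau_k$ and vanish elsewhere.

**Step 3:** Set $x_{k+1}=x_k+\dfrac{\eta_k^Tr_k}{\|A^T\eta_k\|^2}A^T\eta_k$.

All iterates lie in $\mathscr R(A^T)$. If the method terminates, we extend the sequence by $x_\star$. For $x_k\ne x_\star$, define

$$d_k=\frac{x_\star-x_k}{\|x_\star-x_k\|},\qquad c_k=\cos\theta_k=\frac{\|x_{k+1}-x_\star\|}{\|x_k-x_\star\|},\qquad s_k=\sin\theta_k,$$

with $\theta_k\in[0,\pi/2]$, and

$$X_k=a^Td_k,\qquad h_k=\max_i|a_i^Td_k|,\qquad t_k=\sqrt{\tfrac12\left(h_k^2+E[X_k^2]\right)}.$$

Then $\tau_k$ is the set of rows with $|X_k|\ge t_k$. The first property expresses the projection structure found in [3] in this notation.

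**Property 1** *If $x_{k+1}\ne x_\star$, there is a unit vector $u_k\in\mathscr R(A^T)$ orthogonal to $d_{k+1}$ such that*

$$d_k=c_kd_{k+1}+s_ku_k,\qquad E[X_ka;\tau_k]=\frac{E[X_k^2;\tau_k]}{s_k}\,u_k. \tag{2.1}$$

*Moreover, $\sqrt\lambda\le t_k\le s_k$ and $h_k^2\le2t_k^2-\lambda$.*

*Proof* We have $\lambda\le E[X_k^2]\le h_k^2$. Hence $\sqrt\lambda\le t_k\le h_k$ and $h_k^2\le2t_k^2-\lambda$. The vector $A^T\eta_k$ is a positive multiple of $E[X_ka;\tau_k]$, whose inner product with $d_k$ is $E[X_k^2;\tau_k]>0$. Let $u_k$ be its direction. Step 3 says that $x_\star-x_{k+1}=(I-u_ku_k^T)(x_\star-x_k)$, which gives (2.1). Finally, the triangle inequality gives $s_k\ge E[X_k^2;\tau_k]/E[|X_k|;\tau_k]\ge t_k$. □

**Property 2** *The number $\rho$ is the unique positive zero of*

$$g(c)=1-c^2-\lambda_1\frac{1+c}2-3\lambda_2\frac{1-c}2,$$

*and $g>0$ on $[0,\rho)$. It satisfies $\frac34<\rho<1$ and*

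$$\lambda<1-\rho^2\le\tfrac85\lambda-\lambda^2,\qquad(2\rho-1)N(\rho)=(1-\Lambda)(1-\rho^2). \tag{2.2}$$

*Proof* The concave quadratic $g$ has $g(0)>0$, $g(\frac34)\ge\frac14-\frac{11}{16}\lambda>0$ and $g(1)<0$, and its positive zero is (1.4). With $\xi=(1-\rho)/2<\frac18$, the equation $g(\rho)=0$ reads

$$1-\rho^2=4\xi(1-\xi)=\lambda+(3\lambda_2-\lambda)\xi. \tag{2.3}$$

Since $0<3\lambda_2-\lambda\le(3-5\lambda)/2$, we get $\lambda\ge\xi(\frac52+\frac52\lambda-4\xi)$. This gives first $\lambda\ge2\xi$ and then $\lambda\ge\frac52\xi$. Substitution in (2.3) proves the inequalities in (2.2). The identity in (2.2) is a rearrangement of $g(\rho)=0$. □

The asymptotic formula in Section 1 also follows from (2.3).

We shall examine two consecutive steps whose combined contraction factor exceeds $\rho^2$. Any iterate can serve as the starting point, so we label these steps $0$ and $1$, and put

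$$\kappa=\cot\theta_1-\cot\theta_0,\qquad\vartheta=\tan(\theta_1/2).$$

**Property 3** *If $c_0c_1>\rho^2$, then for $j=0,1$:*

1. *$s_j^2\le\frac{11}5\lambda$, and so $s_j\le\frac32\sqrt\lambda$. Also $s_j-\sqrt\lambda\le0.18$, $c_j\ge0.69$, $\vartheta\le0.43$ and $\vartheta\sqrt\lambda\le\frac14$.*
2. *$0.56\le\sqrt\lambda\cot\theta_j\le1$ and $\sqrt\lambda\,|\kappa|\le\frac13$.*
3. *$\kappa h_1\le\frac13$.*
4. *$\frac{1-c_1}2\le\frac12s_1\sqrt\lambda$ and $N(c_1)\ge\frac\lambda2$.*

*Proof* From $c_0^2+c_1^2\ge2c_0c_1$ we get $s_0^2+s_1^2<2(1-\rho^2)$. Each term is at least $\lambda$, so (2.2) gives

$$s_j^2\le\tfrac{11}5\lambda-2\lambda^2\le\tfrac{23}{45}.$$

Thus $s_j-\sqrt\lambda\le(s_j^2-\lambda)/(2\sqrt\lambda)\le\sqrt\lambda(\frac35-\lambda)\le0.18$. The rest of item 1 follows from $\vartheta^2=(1-c_1)/(1+c_1)$ and $\lambda\le\frac13$.

Let $b_j=\sqrt\lambda\cot\theta_j$ and $\ell=\sqrt{1-\lambda}$. Then $b_j\le\ell$. By the arithmetic–geometric mean inequality,

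$$b_j^2\ge\frac1{2.2-2\lambda}-\lambda\ge\sqrt2-1.1>0.56^2 .$$

Since $\ell\ge1-\frac35\lambda$, we also have

$$\frac1{2.2-2\lambda}\ge\frac49+\frac25\lambda\ge\frac{10}9-\frac23\ell=\Big(\ell-\frac13\Big)^2+\lambda .$$

Hence $\ell-\frac13\le b_j\le\ell$, which proves item 2.

For item 3, assume $\kappa>0$ and put $y=s_1/\sqrt\lambda\ge1$. Property 1 gives $h_1^2\le2s_1^2-\lambda\le s_1^4/\lambda$. Therefore

$$\kappa h_1\le y(c_1-yb_0)\le y\ell-y^2\big(\ell-\tfrac13\big)\le\tfrac13,$$

because the last quadratic decreases for $y\ge1$ when $\ell\ge\frac23$.

Finally, $\frac{1-c_1}2=\frac{s_1^2}{2(1+c_1)}\le\frac12s_1\sqrt\lambda\le\frac34\lambda$. Together with $\Lambda\le\frac23$, this proves item 4. □

## 3 Convergence analysis and error estimates

This section proves the following theorem.

**Theorem 3.1** *Let (1.1) be consistent, where $A\in\mathbb R^{m\times n}$ has no zero row and has rank at least three. For every $x_0\in\mathscr R(A^T)$, the FDBK iterates satisfy*

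$$\|x_{l+k}-x_\star\|^2\le(1-\lambda_1)\,\rho^{2(k-1)}\|x_l-x_\star\|^2,\qquad l\ge0,\ k\ge1, \tag{3.1}$$

*where $\rho$ is given by (1.4) and $\rho^2<1-\lambda_1$.*

A single step may have $c_j>\rho$. We show that a neighbouring step always compensates for it. The main tool is a relation between consecutive angles.

**Lemma 3.2** *If $c_0c_1>\rho^2$, then*

$$N(c_1)\big(\cot\theta_0-\tan(\theta_1/2)\big)\le(1-\Lambda)s_1. \tag{3.2}$$

*Proof* For a unit row $a$, write

$$X=a^Td_0,\qquad Y=a^Td_1,\qquad W=a^Tu_0,\qquad Z=1-Y^2-W^2\ge0 .$$

By (2.1), $X=c_0Y+s_0W$, and so

$$X^2+Y^2-2c_0XY=s_0^2(1-Z). \tag{3.3}$$

Changing the sign of an equation does not affect the method. We may thus assume $Y\ge0$ for every row. Put

$$\kappa_+=\max\{\kappa,0\},\qquad\chi=3(1-t_0/s_0),\qquad\beta=\cot\theta_0+\chi\kappa_+,\qquad\delta=\beta-\vartheta .$$

Properties 1 and 3 give $0\le\chi\le1$. Hence $\beta$ lies between $\cot\theta_0$ and $\cot\theta_1$, so that $0.56\le\beta\sqrt\lambda\le1$ and $\delta>0$.

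We will bound from below the weighted sum of

$$R=Z-\delta Y(W+Y\cot\theta_1).$$

Let $L_1=1-W-\beta Y$ and $L_2=1+W-\vartheta Y$. Expanding, and using $1/s_1=\cot\theta_1+\vartheta$ and $2\vartheta\cot\theta_1=1-\vartheta^2$, we obtain

$$R=L_1L_2+\frac{\beta+\vartheta}{s_1}Y(s_1-Y), \tag{3.4}$$

$$Z=(1-W-\vartheta Y)L_2+\frac{2\vartheta}{s_1}Y(s_1-Y). \tag{3.5}$$

Property 3(3) gives

$$L_1=1-X/s_0-\chi\kappa_+Y\ge(t_0-X)/s_0. \tag{3.6}$$

If $L_2<0$, then $1-W-\vartheta Y=2(1-\vartheta Y)-L_2>0$, and (3.5) forces $Y<s_1$. Since $\vartheta s_1=1-c_1$, we conclude that

$$L_2<0\quad\Longrightarrow\quad Y<s_1\ \text{ and }\ W<-c_1. \tag{3.7}$$

*Step 1: rows outside both blocks.* We claim that $R\ge0$ whenever $X\le t_0$ and $Y\le s_1$. If $L_2\ge0$, this follows from (3.4) and (3.6). If $L_2<0$, then $W+Y\cot\theta_1<0$ by (3.7), so $R\ge Z\ge0$. In particular, $R\ge0$ outside $\tau_0\cup\tau_1$.

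*Step 2: the first block.* Let $U=\delta XY/s_0$, so that $R+U=Z-\delta\kappa Y^2$. Since $u_0\perp d_1$, (2.1) gives $E[XY;\tau_0]=0$. Therefore

$$E[R;\tau_0\setminus\tau_1]\ge E[U;\tau_0\cap\tau_1]-\delta\kappa_+E[Y^2;\tau_0]. \tag{3.8}$$

Put $\mu=E[1-Z]$. Summing (3.3) over $\tau_0$, where $X^2\ge t_0^2(1-Z)$, yields

$$E[Y^2;\tau_0]\le(s_0^2-t_0^2)\mu. \tag{3.9}$$

*Step 3: rows in both blocks.* For such a row, $|X|\ge\sqrt\lambda$ and $Y\ge\sqrt\lambda$. If $X<0$, then (3.3) gives $s_0^2\ge2(1+c_0)\lambda>3\lambda$, contrary to Property 3. Thus $X>0$ and $U\ge0$.

Next, $h_0^2\le2t_0^2-\lambda\le\frac{14}9t_0^2$, so $X\le\frac54t_0$. By (3.6), $L_1\ge-X/(5s_0)$. Also $W=X/s_0-Y\cot\theta_0\le\frac54-0.56$, and hence

$$L_2\le1.69-\vartheta\sqrt\lambda\le5\big(0.56-\vartheta\sqrt\lambda\big)\le5\delta Y .$$

It follows that

$$L_1L_2+U\ge0\quad\text{for rows in }\tau_0\cap\tau_1\text{ with }L_2\ge0. \tag{3.10}$$

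*Step 4: the second block.* We prove that

$$E[R;\tau_1]+E[U;\tau_0\cap\tau_1]\ge0. \tag{3.11}$$

Let $G=E[Y^2;\tau_1]$ and $w=u_1^Tu_0$. By (2.1), $E[Ya;\tau_1]=Gu_1/s_1$ and $u_1^Td_1=s_1$. In particular, $|w|\le c_1$.

Suppose first that $w\le1-\beta s_1$. Project $E[Ya;\tau_1]$ onto the orthogonal complement of $d_1$ and $u_0$. The Cauchy–Schwarz inequality gives $E[Z;\tau_1]\ge G(c_1^2-w^2)/s_1^2$. Since $E[YW;\tau_1]=Gw/s_1$, we get

$$E[R;\tau_1]\ge\frac{G(c_1+w)}{s_1^2}(c_1-w-\delta s_1)=\frac{G(c_1+w)}{s_1^2}(1-\beta s_1-w)\ge0 .$$

As $U\ge0$ on $\tau_0\cap\tau_1$, (3.11) follows.

Suppose now that $w>1-\beta s_1$. The formula for $E[Ya;\tau_1]$ implies

$$E[Y\|a-u_1\|^2;\tau_1]=\frac2{s_1}E[Y(s_1-Y);\tau_1].$$

By (3.4), we thus have $E[R;\tau_1]=E[R';\tau_1]$, where

$$R'=L_1L_2+\frac{\beta+\vartheta}2\,Y\|a-u_1\|^2 .$$

Consider a row of $\tau_1$ with $L_2\ge0$. If it is outside $\tau_0$, then $R'\ge0$ by (3.6). If it is in $\tau_0$, then $R'+U\ge0$ by (3.10).

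Consider instead a row of $\tau_1$ with $L_2<0$. Since $L_1\le1-W-\vartheta Y$, (3.5) gives $L_1L_2\ge-2\vartheta Y(s_1-Y)/s_1$. Put

$$q=(\beta+\vartheta)s_1=1+s_1(\beta-\cot\theta_1).$$

Property 3 gives $q\in[\frac12,\frac32]$, so $q(2-q)^2\ge\frac38$. By (3.7),

$$\|a-u_1\|\ge w-W>1+c_1-\beta s_1=2-q .$$

Using $Y\ge\sqrt\lambda$, we conclude that

$$R'\ge\frac Y{2s_1}\Big(q(2-q)^2-4\vartheta(s_1-Y)\Big)\ge\frac Y{2s_1}\Big(\frac38-4\cdot0.43\cdot0.18\Big)>0 .$$

Summing over $\tau_1$, and using $U\ge0$ on $\tau_0\cap\tau_1$ again, proves (3.11).

*Step 5: passing to the eigenvalues.* Step 1, (3.8), (3.9) and (3.11) together give

$$E[R]\ge-\delta\kappa_+(s_0^2-t_0^2)\mu .$$

On the other hand,

$$s_1Y(W+Y\cot\theta_1)=\Big(Y\cos\frac{\theta_1}2+W\sin\frac{\theta_1}2\Big)^2-\frac{1-c_1}2(1-Z).$$

The weighted sum of the square is a Rayleigh quotient of $M$ on $\mathscr R(A^T)$, so it is at least $\lambda$. With $\varepsilon=s_1\kappa_+(s_0^2-t_0^2)$, we obtain

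$$\lambda\le\frac{s_1}\delta(1-\mu)+\Big(\frac{1-c_1}2+\varepsilon\Big)\mu. \tag{3.12}$$

By Property 3,

$$\frac{1-c_1}2+\varepsilon\le\Big(\frac12+\frac25\Big)s_1\sqrt\lambda\le\frac{s_1}\delta,$$

so the right side of (3.12) is nonincreasing in $\mu$. Now $\mu=d_1^TMd_1+u_0^TMu_0$ is the trace of the compression of $M$ to a plane in $\mathscr R(A^T)$. Eigenvalue interlacing gives $\mu\ge\Lambda$, and hence

$$N(c_1)\le\frac{s_1}\delta(1-\Lambda)+\varepsilon\Lambda. \tag{3.13}$$

Let $\delta_0=\cot\theta_0-\vartheta>0$. If $\kappa\le0$, then $\delta=\delta_0$ and $\varepsilon=0$, so (3.13) is (3.2).

If $\kappa>0$, then $\theta_0>\theta_1$. Both $\delta s_1$ and $\delta_0s_0$ are then at most $c_1-\vartheta s_1=2c_1-1\le c_1^2\le1-\lambda$. Since $s_0+t_0\le3s_1$ and $\frac\Lambda{1-\Lambda}\le\frac{1+\lambda}{1-\lambda}\le(1-\lambda)^{-2}$, we have

$$\frac1{\delta_0}-\frac1\delta=\frac{\chi\kappa}{\delta\delta_0}\ge\frac{3\kappa s_1(s_0-t_0)}{(1-\lambda)^2}\ge\frac{\varepsilon\Lambda}{s_1(1-\Lambda)} .$$

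Thus (3.13) again implies (3.2). □

Define

$$H(c)=\frac c{1+c}+\frac{(1-\Lambda)c}{N(c)}.$$

This function depends only on $\lambda_1$ and $\lambda_2$.

**Lemma 3.3** *If $c_0c_1>\rho^2$, then $\rho$ lies strictly between $c_0$ and $c_1$, and $H'(\rho)(c_1-\rho)>0$.*

*Proof* Put $\sigma=\sqrt{1-\rho^2}$. At least one of $c_0,c_1$ exceeds $\rho$. If both were at least $\rho$, monotonicity and (2.2) would give

$$N(c_1)\big(\cot\theta_0-\tan(\theta_1/2)\big)>N(\rho)\frac{2\rho-1}\sigma=(1-\Lambda)\sigma\ge(1-\Lambda)s_1,$$

contradicting (3.2). This proves the first assertion.

Let $e=c_1-\rho$, so that $|e|\le|c_0-c_1|$. Then

$$s_0^2s_1^2=(1-c_0c_1)^2-(c_0-c_1)^2<\sigma^4-e^2 .$$

Since $N(c_1)>0$, (3.2) is equivalent to $\cot\theta_0\cot\theta_1\le H(c_1)$. Also $H(\rho)=\rho^2/\sigma^2$ by (2.2). Hence

$$H(c_1)>\frac{\rho^2}{\sqrt{\sigma^4-e^2}}\ge H(\rho)+\frac{\rho^2e^2}{2\sigma^6}. \tag{3.14}$$

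The function $c/(1+c)$ is concave, and $c/N(c)=2/\Lambda+\Delta/(\Lambda N(c))$. It follows, using (2.2), that

$$H(c_1)-H(\rho)-H'(\rho)e\le\frac{(1-\Lambda)\Delta\Lambda\,e^2}{4N(c_1)N(\rho)^2}=\frac{\Delta\Lambda}{1-\Lambda}\cdot\frac{(2\rho-1)^2e^2}{4N(c_1)\sigma^4}\le\frac{\rho^2e^2}{2\sigma^6}.$$

In the last step we used $\Delta\Lambda\le\lambda_2^2\le\frac12(1-\Lambda)$ and $4N(c_1)\ge2\lambda\ge\sigma^2$. Comparison with (3.14) gives $H'(\rho)e>0$. □

*Proof of Theorem 3.1* We may assume that $l=0$ and $x_k\ne x_\star$. Call step $j\in\{0,\dots,k-1\}$ *slow* if $c_j>\rho$.

If $H'(\rho)\le0$, Lemma 3.3 shows that every slow step $j\ge1$ satisfies $c_{j-1}c_j\le\rho^2$, and we pair it with its predecessor. If $H'(\rho)>0$, the lemma shows that every slow step $j\le k-2$ satisfies $c_jc_{j+1}\le\rho^2$, and we pair it with its successor.

In either case the partner of a slow step is not slow, so the pairs are disjoint. At most one slow step is unpaired, and its factor is at most $\sqrt{1-\lambda}$ by Property 1. Every other unpaired step has factor at most $\rho<\sqrt{1-\lambda}$. Therefore $c_0\cdots c_{k-1}\le\sqrt{1-\lambda}\,\rho^{k-1}$, which is (3.1). □

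Because $l$ is arbitrary, one may use the better of (1.2) and (3.1) on each stretch of the iteration. Large observed values of $\omega_k$ can thus still be exploited.

**Corollary 3.4** *Under the assumptions of Theorem 3.1, estimate (3.1) holds for any method that projects $x_k$ orthogonally onto the solution set of a subsystem containing a most distant hyperplane. This includes the MDK and GBK methods.*

*Proof* For such a method, the first identity in (2.1) holds and $s_k\ge h_k\ge\sqrt\lambda$. Property 3 therefore remains valid. In the proof of Lemma 3.2, take $t_0=s_0$, so that $\chi=\varepsilon=0$. Step 1 then applies to every row and gives $E[R]\ge0$. Step 5 and the subsequent arguments are unchanged. □

## 4 Extremal linear systems

In this section, we show that the factor $\rho$ is optimal for every spectrum.

**Theorem 4.1** *Let $r\ge3$, and let $0<\lambda_1\le\dots\le\lambda_r$ have sum one. For every $c<\rho$ sufficiently close to $\rho$, there exist $m$, a matrix $A\in\mathbb R^{m\times r}$ with unit rows and $A^TA/\|A\|_F^2=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, and a nonzero $b\in\mathscr R(A)$, such that the FDBK iterates from $x_0=0$ satisfy*

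$$\|x_k-x_\star\|=c^k\|x_0-x_\star\|,\qquad k\ge0 .$$

*Proof* Take $\frac34<c<\rho$, and write $c=\cos2\phi$ and $s=\sin2\phi$ with $0<\phi<\pi/4$. We will make the error direction alternate between $d_\pm=(\cos\phi,\pm\sin\phi,0)^T$, where the last entry is the zero vector of $\mathbb R^{r-2}$.

Let $z$ range over the $2^{r-2}$ unit vectors with entries $\pm\sqrt{\lambda_j/(1-\Lambda)}$, $j=3,\dots,r$. We use three families of unit rows. The weight of each family is divided equally among its members.

| Family | Rows | Total weight |
|---|---|---|
| I | $(\sin\psi,\ \pm\cos\psi,\ 0)$ | $p=\lambda_2/\cos^2\psi$ |
| II | $(\alpha,\ 0,\ \sqrt{1-\alpha^2}\,z)$ | $\epsilon$ |
| III | $(\nu,\ 0,\ \sqrt{1-\nu^2}\,z)$ | $1-p-\epsilon$ |

The number $\nu>0$ is determined by

$$p\sin^2\psi+\epsilon\alpha^2+(1-p-\epsilon)\nu^2=\lambda_1. \tag{4.1}$$

By symmetry, $E[aa^T]$ is diagonal. Its first two entries are $\lambda_1$ and $\lambda_2$, the others are proportional to $\lambda_3,\dots,\lambda_r$, and its trace is one. It is therefore the prescribed matrix.

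At $d_+$, the residuals $a^Td_+$ in the three families are $\sin(\psi\pm\phi)$, $\alpha\cos\phi$ and $\nu\cos\phi$. Their weighted mean square is $Q=\lambda_1\cos^2\phi+\lambda_2\sin^2\phi$.

First consider $\psi=\phi$ and $\epsilon=0$, and denote the corresponding value of $\nu$ by $\nu_0$. Since $\cos^2\phi>\frac78$, we have $p<1$. Equation (4.1) gives

$$(1-p)(s^2-\nu_0^2\cos^2\phi)=g(c)>0 .$$

As $g(\rho)=0$, the number $\nu_0$ is well defined for $c$ close to $\rho$, and $0<\nu_0\cos\phi<s$. The inequality $g(c)>0$ also gives $Q<s^2$. We may thus choose $t$ and $\alpha>0$ with

$$\max\Big\{\nu_0\cos\phi,\ \sqrt{(s^2+Q)/2}\Big\}<t<s,\qquad\alpha^2\cos^2\phi=2t^2-Q .$$

Then $\alpha\cos\phi>s$. Also $\alpha<1$, because $2s^2<\frac78<\cos^2\phi$.

Now take $\psi<\phi$ close to $\phi$, and set

$$\epsilon=\frac{p\sin(\phi+\psi)\sin(\phi-\psi)}{2\alpha^2\cos^2\phi}>0. \tag{4.2}$$

As $\psi\to\phi$, we have $\epsilon\to0$ and $\nu\to\nu_0$. So, for $\psi$ close enough to $\phi$, all weights are positive and

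$$\max\{\sin(\phi-\psi),\ \nu\cos\phi\}<t<\sin(\phi+\psi)<\alpha\cos\phi .$$

The FDBK threshold at $d_+$ is therefore exactly $t$. The block consists of family II and the row of family I with the plus sign. The step is parallel to

$$\frac p2\sin(\phi+\psi)\,(\sin\psi,\cos\psi,0)^T+\epsilon\alpha^2\cos\phi\,(1,0,0)^T .$$

By (4.2), this vector is orthogonal to $d_-$, so its direction is $u=(\sin\phi,\cos\phi,0)^T$. The step maps the error $d_+$ to $d_+-su=c\,d_-$. By symmetry, the next step maps $d_-$ to $c\,d_+$, and the pattern repeats by homogeneity.

All the required inequalities are strict. We may choose $\psi$ so that $p$ is rational, and then perturb $t$, and with it $\alpha$, so that $\epsilon$ is rational. Repeating the rows in proportion to their weights gives a matrix $A$ with unit rows. Taking $b=Ad_+$ completes the proof. □

A common scaling of the equations does not change the iterates. Theorems 3.1 and 4.1 therefore give, for any prescribed nonzero singular values with $r\ge3$,

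$$\sup_{A,\,b,\,x_0}\ \limsup_{k\to\infty}\|x_k-x_\star\|^{1/k}=\rho. \tag{4.3}$$

The supremum is over real consistent systems with these singular values and any number of nonzero rows, and over $x_0\in\mathscr R(A^T)$.

Formula (4.3) also holds for the MDK method. The upper bound is Corollary 3.4. For the lower bound, take $\psi=\phi$, omit family II, and scale each row by the square root of its weight. At $d_\pm$, the unique most distant hyperplane then comes from family I, and each step has factor $c$.

When all nonzero singular values are equal, (2.3) gives

$$1-\rho^2=\frac1r+\frac1{2r^2}+O(r^{-3}).$$

So even with unit rows and condition number one, the FDBK method can need $(r-O(1))\ln(1/\mathrm{tol})$ iterations to reduce the squared error by the factor $\mathrm{tol}$.

## 5 Conclusions

For real consistent systems of rank at least three, the worst-case convergence factor of the FDBK method with given singular values is exactly the number $\rho$ in (1.4). This strictly improves the iterate-independent factor of [3], and the same exact factor holds for the MDK method. The extremal systems are overdetermined and have special right-hand sides. Any better guarantee, including one that explains the fast convergence observed in [3], must use information beyond the singular values.
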